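# A Short Proof of PAC Consistency for Sparse Grid Quadrature Learned by NeuralODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottschalk, Partow and Riedlinger proved that Clenshaw–Curtis sparse grid quadrature, composed with a $\mathrm{ReLU}^s$ neural ODE trained by maximum likelihood, is probably approximately correct (PAC) consistent, with explicit rates. We give a short, self-contained proof with the same assumptions, estimator, network scalings and rates. A closed formula for a Moser vector field on the cube replaces the regularity theory of the Knothe–Rosenblatt transport. A single recursion bounds the metric entropy of the networks. Two applications of Markov's inequality replace the empirical process theory of sieve estimators.

**Key words.** Sparse grids, neuralODEs, maximum likelihood, Moser flow

## 1. Introduction

Expected values of expensive simulations often have to be computed under a distribution $\mu$ that is known only through samples. Sparse grids [23, 18] need few evaluations of the integrand, but they are built for an explicit product measure $\nu$. The *learning to integrate* (LtI) method [6] therefore learns a map that transports $\nu$ approximately to $\mu$ and moves the quadrature nodes with it. One choice of map is the flow of a neural ordinary differential equation (neuralODE) [2].

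Statistical guarantees for likelihood-trained neuralODEs were obtained by Marzouk, Ren, Wang and Zech [14], and with time discretization in [5]. For flow matching, which is a different estimator, see [7] on distribution learning and [28] on quasi-Monte Carlo integration. Building on [14], Gottschalk, Partow and Riedlinger [8, Theorem 5.6] proved the consistency of LtI. For positive $C^k$ densities on $[0,1]^d$, activation order $2\le s\le k+1$ and a $C^{s-1}$ integrand, the error with $n$ samples and $m$ nodes is, with probability at least $1-\delta$, at most a constant times
$$
n^{-\eta/2}\sqrt{\log n}+\sqrt{\log(1/\delta)/n}+m^{-(s-1)/d}(\log m)^{(d-1)((s-1)/d+1)},
\qquad \eta:=\frac{2(k-1)}{d+1+2(k-1)}.
$$

The present paper reproves this theorem without using any result of [8] or [14]. The difficulty lies in the learning error, whose proof we change in four places.

1. *Transport.* The proof in [8] imports a vector field from [14, Theorem 3.1] and [15]. It is obtained by inverting the straight-line interpolation of the Knothe–Rosenblatt map, and its smoothness and boundary behavior need separate arguments. We write down a field from which both can be read off.
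2. *Approximation.* In place of the spline theory behind [14, Corollary 4.5], we use Taylor's formula and add up copies of one fixed network.
3. *Metric entropy.* We regard a network as a function of inputs and parameters jointly. The three inductions of [8, Lemmas B.2–B.4] then become one recursion.
4. *Concentration.* The convergence theorem of [14] rests on bracketing entropy integrals and the sieve theory of [24, Chapter 10]. The desired rate already contains a logarithm, so a union bound over a single finite net suffices.

The underlying ideas have a long history. Dividing a flux by linearly interpolated densities is due to Moser [17] and Dacorogna and Moser [4], and was used for generative models in [21]. Closest to our use of it is [5], continued in [9]. In [5] the flux comes from a Neumann problem and Schauder estimates on a domain with smooth boundary. We integrate one coordinate at a time, as in the usual proof of the Poincaré lemma with compact supports, and observe that the boundary cut-off of [14, 8] divides this flux without loss of a derivative. Localized Taylor polynomials are standard in network approximation [27, 10], as are the exact representation of polynomials by rectified powers [13] and the counting of sparse networks [22]. The likelihood argument is the classical one via Hellinger affinity; cf. [1, 26]. The splitting into learning and quadrature errors follows [8]. The quadrature bound is due to Novak and Ritter [18, 19], and we include its short proof.

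Section 2 fixes the setting, Section 3 treats the quadrature and Section 4 the transport. Section 5 bounds the learning error and proves the main result, Theorem 5.5. Section 6 discusses the argument. For completeness, Appendix A covers the companion result of [8] for product targets, which involves no networks.

## 2. The Learning to Integrate Scheme

### 2.1. Notation and Assumptions

Let $D:=[0,1]^d$ and $\Omega:=D\times[0,1]$. The norm $\|f\|_{C^a}$ is the maximum of $\|\partial^\alpha f\|_\infty$ over $|\alpha|\le a$. For $\|f\|_{C^a_{\rm mix}}$ the maximum is over $\max_i\alpha_i\le a$, and for $\|f\|_{W^{2,\infty}}$ it is over weak derivatives with $|\alpha|\le2$. On a box of any dimension,
$$
|\partial^\alpha f(y)-\partial^\alpha f(y')|\le\|f\|_{W^{2,\infty}}\|y-y'\|_1\qquad(|\alpha|\le1).\tag{2.1}
$$

**Assumption 2.1.** The integers $d,k,s$ satisfy $d\ge1$, $k\ge2$ and $2\le s\le k+1$. The probability measures $\nu,\mu$ on $D$ have densities with the following properties, for fixed $M\ge1$ and $0<\kappa\le\mathcal K$.

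- (A1) $f_\nu(x)=\prod_i f_{\nu_i}(x_i)$, where $f_{\nu_i}\in C^k([0,1])$ and $\|f_{\nu_i}\|_{C^k}\le M$.
- (A2) $f_\mu\in C^k(D)$ and $\|f_\mu\|_{C^k}\le M$.
- (A3) $\kappa\le f_\nu,f_\mu\le\mathcal K$.

The letter $C$ denotes constants that depend only on $(d,k,s,\kappa,\mathcal K,M)$ and may change from line to line. All bounds are thus uniform in $\mu$. We write $C_r$ if the constant also depends on $r$.

### 2.2. Integration Error

Let $\hat\Phi_n:D\to D$ be learned from independent samples $X_1,\dots,X_n\sim\mu$, and let $(\xi_j,w_j)_{j=1}^m$ be a quadrature rule for $\nu$. The error of LtI for a quantity of interest $Q:D\to\mathbb R$ is
$$
\varepsilon^{\rm tot}_{n,m}(Q):=\Big|\int_D Q\,d\mu-\sum_{j=1}^m w_j\,Q(\hat\Phi_n(\xi_j))\Big|.
$$
We compare probability densities in the Hellinger metric, given by $\mathcal H^2(p,q):=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}$. By Cauchy–Schwarz,
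$$
\|p-q\|_{L^1}\le2\sqrt2\,\mathcal H(p,q).\tag{2.2}
$$

## 3. Sparse Grid Quadrature

### 3.1. Construction

Let $U_0$ be the midpoint rule on $[0,1]$. For $j\ge1$, let $U_j$ be the Clenshaw–Curtis rule with $2^j+1$ nodes [3]. These rules are nested, their weights are nonnegative [12], and $U_j$ is exact for polynomials of degree at most $2^j$. Put $\Delta_0:=U_0$ and $\Delta_j:=U_j-U_{j-1}$. The Smolyak rule of level $\ell$ is
$$
\mathcal S_\ell:=\sum_{\mathbf j\in\mathbb N_0^d,\ |\mathbf j|\le\ell}\Delta_{\mathbf j},\qquad\Delta_{\mathbf j}:=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}.\tag{3.1}
$$
This is the rule used in [8], written in difference form [25]. Its nodes $\xi_1,\dots,\xi_m$ form the union of the tensor grids with $|\mathbf j|=\ell$, so
$$
2^\ell\le m\le2^{d+\ell}(\ell+1)^{d-1}.\tag{3.2}
$$
The weights for $\nu$ are defined by $\sum_jw_j\,g(\xi_j)=\mathcal S_\ell(gf_\nu)$.

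### 3.2. Error Bound

**Lemma 3.1 (Quadrature error [18, 19]).** *Let $1\le a\le k$, $m\ge2$ and $\gamma=a/d$. For $G\in C^a(D)$,*
$$
\Big|\int_DG\,dx-\mathcal S_\ell G\Big|\le C\,m^{-\gamma}(\log m)^{(d-1)(\gamma+1)}\|G\|_{C^a}.
$$
*The same holds with $\gamma=a$ if $C^a$ is replaced by $C^a_{\rm mix}$.*

*Proof.* By Jackson's theorem [20, Chapter 1], each $u\in C^a([0,1])$ is uniformly within $C2^{-aj}\|u\|_{C^a}$ of a polynomial of degree at most $2^j$. Exactness and positivity give $|\Delta_ju|\le C2^{-aj}\|u\|_{C^a}$. In the isotropic case, use this bound in a coordinate with largest $j_i$, and $|\Delta_ju|\le2\|u\|_\infty$ in the others. In the mixed case, use it in each coordinate in turn. Either way, $|\Delta_{\mathbf j}G|\le C2^{-\gamma|\mathbf j|}\|G\|$.

Hence $\sum_{\mathbf j}\Delta_{\mathbf j}G$ converges absolutely. Its partial sums over $\{0,\dots,J\}^d$ equal $U_J^{\otimes d}G$, and these tend to $\int G$ by positivity, exactness and the Weierstrass theorem. The error is therefore at most
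$$
C\|G\|\sum_{i>\ell}(i+1)^{d-1}2^{-\gamma i}\le C\|G\|(\ell+1)^{d-1}2^{-\gamma\ell}.
$$
By (3.2), $2^{-\ell}\le C(\ell+1)^{d-1}/m$ and $\ell+1\le C\log m$. ∎

## 4. Transport by Flows

### 4.1. Stability and Smoothness

Let $\chi(x):=(x_i(1-x_i))_{i=1}^d$, and let $\odot$ denote the coordinatewise product. We call $v=\chi\odot F$ *admissible* if $F\in C^1(\Omega;\mathbb R^d)$.

Extend $F$ to a compactly supported function on $\mathbb R^{d+1}$ of the same smoothness. The equation $\dot y=v(y,t)$ leaves the hyperplanes $\{x_i=0\}$ and $\{x_i=1\}$ invariant. Its flow $\Phi^v_t$ thus maps $D$ diffeomorphically onto itself, and it is $C^a$ if $F$ is [11, Chapter V]. Let $p_v$ be the density of $(\Phi_1^v)_*\nu$. By Liouville's formula, every trajectory $y$ in $D$ satisfies
$$
\log p_v(y(1))=\log f_\nu(y(0))-\int_0^1\operatorname{div}v(y(t),t)\,dt.\tag{4.1}
$$

**Lemma 4.1 (Gronwall estimates).** *Let $v=\chi\odot F$ and $\tilde v$ be admissible.*

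*(a) If $\|v\|_{W^{2,\infty}}\le r$, then $\|\log p_v-\log p_{\tilde v}\|_\infty\le C_r\|v-\tilde v\|_{C^1}$.*

*(b) If $F\in C^{s-1}$ and $\|v\|_{C^{s-1}}\le r$, then $\|\Phi_1^v\|_{C^{s-1}}\le C_r$.*

*Proof.* (a) Fix $x\in D$, and let $y,\tilde y$ be the trajectories of $v,\tilde v$ with $y(1)=\tilde y(1)=x$. Then $|\frac d{dt}(y-\tilde y)|\le C_r|y-\tilde y|+\|v-\tilde v\|_\infty$. Gronwall's inequality gives $|y-\tilde y|\le C_r\|v-\tilde v\|_\infty$ on $[0,1]$. Now subtract the two instances of (4.1). The claim follows because $\log f_\nu$ is $C$-Lipschitz and, by (2.1),
$$
|\operatorname{div}v(y,t)-\operatorname{div}\tilde v(\tilde y,t)|\le C_r|y-\tilde y|+d\,\|v-\tilde v\|_{C^1}.
$$

(b) For $1\le|\alpha|\le s-1$, differentiating the flow equation gives
$$
\tfrac d{dt}\partial^\alpha\Phi^v_t=\nabla_xv(\Phi^v_t,t)\,\partial^\alpha\Phi^v_t+R_\alpha.
$$
Here $R_\alpha$ is a fixed polynomial in derivatives of $v$ of order at most $|\alpha|$ and derivatives of $\Phi_t^v$ of order less than $|\alpha|$. Since $\Phi_0^v=\mathrm{id}$, the claim follows by Gronwall's inequality and induction on $|\alpha|$. ∎

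### 4.2. An Explicit Vector Field

**Lemma 4.2 (Moser field on the cube).** *There is $F^\mu\in C^k(\Omega;\mathbb R^d)$ with $\|F^\mu\|_{C^k}\le C$ such that $v^\mu:=\chi\odot F^\mu$ satisfies $p_{v^\mu}=f_\mu$.*

*Proof.* Put $g:=f_\nu-f_\mu$ and $g_i(x_1,\dots,x_i):=\int g\,dx_{i+1}\cdots dx_d$. Then $g_d=g$ and $g_0=0$. With $x_{<i}:=(x_1,\dots,x_{i-1})$ and $\rho_t:=(1-t)f_\nu+tf_\mu$, define
$$
F_i^\mu(x,t):=\frac1{\rho_t(x)}\int_0^1\Big[g_i(x_{<i},ux_i)-g_i\big(x_{<i},x_i+u(1-x_i)\big)\Big]\,du.\tag{4.2}
$$
Since $\rho_t\ge\kappa$, differentiation under the integral sign gives $F^\mu\in C^k$ and $\|F^\mu\|_{C^k}\le C$. A linear substitution in each term yields
$$
\rho_tv_i^\mu=(1-x_i)\int_0^{x_i}g_i(x_{<i},u)\,du-x_i\int_{x_i}^1g_i(x_{<i},u)\,du=\int_0^{x_i}g_i(x_{<i},u)\,du-x_i\,g_{i-1}(x_{<i}).
$$
Hence $\operatorname{div}(\rho_tv^\mu)=\sum_i(g_i-g_{i-1})=g=-\partial_t\rho_t$. Along a trajectory $y$ of $v^\mu$ this reads
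$$
\tfrac d{dt}\log\rho_t(y(t))=-\operatorname{div}v^\mu(y(t),t).
$$
Integrating over $[0,1]$ and comparing with (4.1) gives $p_{v^\mu}=\rho_1=f_\mu$. ∎

## 5. PAC Consistency of Sparse Grid Integration with NeuralODE

### 5.1. Hypothesis Space and Estimator

Let $\sigma(u):=\max(u,0)^s$ act coordinatewise. A *network* of depth $l$ is a map $A_l\circ\sigma\circ A_{l-1}\circ\dots\circ\sigma\circ A_1$ with affine $A_i$. Let $\mathcal N(L,W,S,B)$ consist of the networks $\Omega\to\mathbb R^d$ with depth at most $L$, width at most $W$ and at most $S$ nonzero parameters, all in $[-B,B]$. The hypothesis space of [8] is
$$
\mathcal F_n:=\big\{v=\chi\odot F:\ F\in\mathcal N(L,W,S,B),\ \|v\|_{C^{s-1}(\Omega)}\le r,\ \|v\|_{W^{2,\infty}(\Omega)}\le r\big\}.
$$
We use the same scalings as [8], namely
$$
N:=\big\lceil n^{1/(d+1+2(k-1))}\big\rceil,\qquad L=r=c_0,\qquad W=S=c_0N^{d+1},\qquad B=c_0N.\tag{5.1}
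$$
The integer $c_0$ is fixed after Lemma 5.1. These choices give
$$
N^{-2(k-1)}\le n^{-\eta},\qquad N^{d+1}/n\le2^{d+1}n^{-\eta}.\tag{5.2}
$$
The estimator is
$$
\hat v_n\in\operatorname*{arg\,max}_{v\in\mathcal F_n}\prod_{j=1}^np_v(X_j),\qquad\hat\Phi_n:=\Phi_1^{\hat v_n}.\tag{5.3}
$$
A maximizer exists. Indeed, both norms are lower semicontinuous in the parameters, so for each of the finitely many architectures the feasible parameters form a compact set containing $0$. The likelihood is continuous on this set by Lemma 4.1(a). The bounds below hold for all maximizers simultaneously.

### 5.2. Approximation and Metric Entropy

**Lemma 5.1 (Approximation).** *For $F\in C^k(\Omega;\mathbb R^d)$ and $N\in\mathbb N$ there is a network $F_N\in\mathcal N\big(C,CN^{d+1},CN^{d+1},C(N+\|F\|_{C^k})\big)$ of class $C^k$ with*
$$
\|F-F_N\|_{C^j}\le CN^{j-k}\|F\|_{C^k}\qquad(0\le j\le k).
$$

*Proof. Step (i): The approximant.* Let $J:=sk$ and
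$$
h(u):=\frac1{J!}\sum_{i=0}^J(-1)^i\binom Ji\sigma(Ju-i)^k,\qquad\psi(y):=\prod_{i=1}^{d+1}\big(h(y_i+1)-h(y_i)\big).
$$
Then $h\in C^{J-1}\subset C^k$, and $h(u)=0$ for $u\le0$. For $u\ge1$ we have $h(u)=1$, because the $J$-th difference of $x^J$ is $J!$. So $\psi$ and its derivatives up to order $k$ vanish outside $(-1,1)^{d+1}$. By telescoping, $\sum_z\psi(Ny-z)=1$ for $y\in\Omega$, where $z$ ranges over $\{0,\dots,N\}^{d+1}$.

Let $P_z$ be the Taylor polynomial of $F$ of degree $k-1$ at $z/N$, and set $F_N(y):=\sum_z\psi(Ny-z)P_z(y)$. Then
$$
(F-F_N)(y)=\sum_z\psi(Ny-z)\,(F-P_z)(y).
$$
At a given $y\in\Omega$, only the at most $2^{d+1}$ indices with $\|Ny-z\|_\infty<1$ contribute. For these and $|\alpha|\le k$, the derivative $\partial^\alpha$ of the first factor is bounded by $CN^{|\alpha|}$. By Taylor's formula, that of the second is bounded by $CN^{|\alpha|-k}\|F\|_{C^k}$. Leibniz' rule gives the error bound.

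*Step (ii): Realization as a network.* We have $u^s=\sigma(u)+(-1)^s\sigma(-u)$. Taking successive differences shows that $u^s,(u+1)^s,\dots,(u+s)^s$ span the polynomials of degree at most $s$. One hidden layer without output bias therefore computes $u$, $u^2$ and $uu'=\frac14\big((u+u')^2-(u-u')^2\big)$ exactly. Now consider
$$
\Gamma(y,c):=\psi(y)\sum_{|\alpha|<k}c_\alpha y^\alpha,\qquad y\in\mathbb R^{d+1},\ c_\alpha\in\mathbb R^d.
$$
This is a polynomial in $y$, $c$ and finitely many terms $\sigma(\text{affine function of }y)$. By multiplying repeatedly and carrying values forward with the identity, we obtain one fixed network without output bias that computes $\Gamma$ everywhere.

With $c_{z,\alpha}:=N^{-|\alpha|}\partial^\alpha F(z/N)/\alpha!$ we have $F_N(y)=\sum_z\Gamma(Ny-z,c_z)$. Substituting $(Ny-z,c_z)$ changes only the first affine map, whose parameters are then bounded by $C(N+\|F\|_{C^k})$. Running the $(N+1)^{d+1}$ copies in parallel and adding their outputs gives the required network. ∎

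Apply the lemma to $F^\mu$ from Lemma 4.2, with $N$ from (5.1), and put $v^*:=\chi\odot F^\mu_N$. The case $j=k$ gives $\|v^*\|_{C^k}\le C$. This controls both norms in the definition of $\mathcal F_n$, because $k\ge\max(s-1,2)$. Using also the case $j=1$, we can fix $c_0$, depending only on $(d,k,s,\kappa,\mathcal K,M)$, such that for all $n$
$$
v^*\in\mathcal F_n,\qquad\|v^*-v^\mu\|_{C^1}\le CN^{-(k-1)}.\tag{5.4}
$$

**Lemma 5.2 (Metric entropy).** *For $n\ge2$ there is a finite set $\mathcal G\subset\mathcal F_n$ with $\log|\mathcal G|\le CS\log n$ such that every element of $\mathcal F_n$ is within $1/n$ of $\mathcal G$ in $C^1(\Omega)$.*

*Proof.* Note that $W,S,B\le Cn$. Fix a depth $l\le L$ and pad the hidden layers with zeros to width $W$. The networks are then of the form $F(y,\theta)$ with $\theta\in[-B,B]^V$ and $V\le n^C$.

Regard each neuron as a function of $(y,\theta)$, and let $\|\cdot\|$ be the $W^{2,\infty}$-norm on $\Omega\times[-B,B]^V$. In any number of variables, the product and chain rules give
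$$
\|fg\|\le4\|f\|\|g\|,\qquad\|\sigma\circ f\|\le s^2\|f\|^s.
$$
This includes $s=2$, where $\sigma'$ is $2$-Lipschitz. Each coordinate of $\theta$ has norm $B$. So the largest norm $R_i$ of an output of the $i$-th affine map satisfies
$$
R_1\le CB,\qquad R_{i+1}\le4s^2WBR_i^s+B.
$$
Since $l\le c_0$, we get $R_l\le n^C$. By (2.1), there is a constant $c$ such that
$$
\|\chi\odot F(\cdot,\theta)-\chi\odot F(\cdot,\theta')\|_{C^1(\Omega)}\le n^c\|\theta-\theta'\|_1.
$$

Round each parameter toward zero to a multiple of $\lambda:=1/(2Sn^{c+1})$. The rounded vector still has at most $S$ nonzero entries, so it takes at most $\big(V(2B/\lambda+1)\big)^S\le n^{CS}$ values. Two $S$-sparse vectors with the same rounding satisfy $\|\theta-\theta'\|_1\le2S\lambda=n^{-c-1}$. Let $\mathcal G$ contain one member of $\mathcal F_n$ for each depth and each rounded vector that occurs in $\mathcal F_n$. ∎

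### 5.3. Learning Error

**Lemma 5.3 (Likelihood bound).** *Fix a positive probability density $p^*$, a finite set $\mathcal P$ of such densities, $\tau\ge0$ and $\delta\in(0,1)$. Put $\beta:=\int(f_\mu/p^*-1)^2p^*$. With probability at least $1-\delta$, every positive probability density $p$ with*
$$
\prod_jp(X_j)\ge\prod_jp^*(X_j)\qquad\text{and}\qquad\min_{q\in\mathcal P}\|\log p-\log q\|_\infty\le\tau
$$
*satisfies*
$$
\mathcal H^2(f_\mu,p)\le\beta+2\tau+\frac{2\log|\mathcal P|+3\log(2/\delta)}n.
$$

*Proof.* We have $\mathbb E\sqrt{(q/f_\mu)(X_1)}=1-\mathcal H^2(f_\mu,q)$ and $\mathbb E\,(f_\mu/p^*)(X_1)=1+\beta$. By independence, Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
\prod_j\frac q{f_\mu}(X_j)\le\Big(\frac{2|\mathcal P|}\delta\Big)^2e^{-2n\mathcal H^2(f_\mu,q)}\quad\text{for all }q\in\mathcal P,\qquad\prod_j\frac{f_\mu}{p^*}(X_j)\le\frac2\delta\,e^{n\beta}.
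$$
Given $p$, choose $q\in\mathcal P$ with $\|\log p-\log q\|_\infty\le\tau$. The product of the two left-hand sides is $\prod_j(q/p^*)(X_j)\ge e^{-n\tau}$. Taking logarithms gives
$$
2\mathcal H^2(f_\mu,q)\le\beta+\tau+\frac{2\log|\mathcal P|+3\log(2/\delta)}n.
$$
Finally, $\mathcal H^2(q,p)\le1-e^{-\tau/2}\le\tau/2$ and $\mathcal H^2(f_\mu,p)\le2\mathcal H^2(f_\mu,q)+2\mathcal H^2(q,p)$. ∎

This yields the Hellinger bound of [8, Theorem 5.3], with an absolute constant in the confidence term.

**Theorem 5.4 (Learning error).** *Under Assumption 2.1, for $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal H^2(f_\mu,p_{\hat v_n})\le Cn^{-\eta}\log n+\frac{3\log(1/\delta)}n.
$$

*Proof.* Take $p^*=p_{v^*}$ and $\mathcal P=\{p_v:v\in\mathcal G\}$ in Lemma 5.3. The density $p=p_{\hat v_n}$ meets the first condition because $v^*\in\mathcal F_n$. It meets the second with $\tau=C/n$, by Lemmas 5.2 and 4.1(a).

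Lemmas 4.1(a) and 4.2, together with (5.4), give $\|\log(f_\mu/p^*)\|_\infty\le CN^{-(k-1)}$. Hence $\beta\le CN^{-2(k-1)}$. Also $\log|\mathcal P|\le CN^{d+1}\log n$. The claim follows from (5.2). ∎

### 5.4. Main PAC Bound

**Theorem 5.5 (PAC consistency of LtI; [8, Theorem 5.6]).** *Let Assumption 2.1 hold. Let $\hat\Phi_n$ be the estimator (5.3) with the scalings (5.1), and let $(\xi_j,w_j)_{j=1}^m$ be the sparse grid rule for $\nu$. For $n,m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $Q\in C^{s-1}(D)$ satisfies*
$$
\begin{aligned}
\varepsilon^{\rm tot}_{n,m}(Q)\le{}&\|Q\|_\infty\Big(Cn^{-\eta/2}\sqrt{\log n}+5\sqrt{\log(1/\delta)/n}\Big)\\
&+C\|Q\|_{C^{s-1}}\,m^{-(s-1)/d}(\log m)^{(d-1)((s-1)/d+1)}.
\end{aligned}\tag{5.5}
$$
*In particular, for fixed $Q$ and $\varepsilon\in(0,1)$, we have $\mathbb P(\varepsilon^{\rm tot}_{n,m}(Q)>\varepsilon)\le\delta$ whenever $n\ge n(\varepsilon,\delta)$ and $m\ge m(\varepsilon)$. The thresholds do not depend on $\mu$ and satisfy, as $\varepsilon\to0$,*
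$$
\begin{aligned}
n(\varepsilon,\delta)&=\mathcal O\big(\varepsilon^{-2/\eta}(\log(1/\varepsilon))^{1/\eta}+\varepsilon^{-2}\log(1/\delta)\big),\\
m(\varepsilon)&=\mathcal O\big(\varepsilon^{-d/(s-1)}(\log(1/\varepsilon))^{(d-1)+d(d-1)/(s-1)}\big).
\end{aligned}
$$

*Proof.* Put $G:=(Q\circ\hat\Phi_n)f_\nu$. Then $\int G=\int Q\,p_{\hat v_n}$, and the LtI estimate equals $\mathcal S_\ell G$. Hence
$$
\varepsilon^{\rm tot}_{n,m}(Q)\le\|Q\|_\infty\|f_\mu-p_{\hat v_n}\|_{L^1}+\Big|\int_DG\,dx-\mathcal S_\ell G\Big|.
$$
The first term is bounded by (2.2) and Theorem 5.4, using $\sqrt{24}<5$. For the second, Lemma 4.1(b) and the chain and product rules give $\|G\|_{C^{s-1}}\le C\|Q\|_{C^{s-1}}$. Lemma 3.1 with $a=s-1$ now yields (5.5).

To obtain the thresholds, make each of the three terms at most $\varepsilon/3$. Here we use that, for $\gamma>0$ and $b\ge0$, the inequality $x^{-\gamma}(\log x)^b\le\varepsilon$ holds for all $x$ beyond a constant multiple of $\varepsilon^{-1/\gamma}(\log(e/\varepsilon))^{b/\gamma}$. ∎

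**Remark 5.6 (Conventions).** For $n=1$ or $m=1$, the vanishing logarithm in (5.5) has to be read as $1$. The corresponding bound is then trivial, since $\mathcal H\le1$ and $|\int G-\mathcal S_0G|\le2\|G\|_\infty$. The theorem also holds if the likelihood is maximized over any subset of $\mathcal F_n$ containing $v^*$. In particular, one may fix the architecture and sparsity pattern of Lemma 5.1, which can be chosen independently of $\mu$.

## 6. Discussion and Outlook

Two features of the problem keep the proof short. First, the likelihood depends on a vector field only through its terminal density. Any smooth field that reaches $\mu$ can therefore serve for comparison, and (4.2) is one that already has the form required by the hypothesis space. Second, networks of bounded depth depend on their parameters with a Lipschitz constant polynomial in $n$. A net of mesh $1/n$ then has logarithmic size $\mathcal O(S\log n)$, and it determines the likelihood of the whole sample up to a constant factor, so no chaining is needed.

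The product structure of $\nu$ entered only through the bound $\|f_\nu\|_{C^k}\le C$, so Theorem 5.5 holds for every positive $C^k$ source density. We have not tried to improve the exponent $\eta$. Lemma 5.1 treats time like a space variable, although (4.2) is an explicit rational function of $t$, and it would be natural to exploit this. As in [8], the errors of numerical optimization and of the ODE solver are outside the analysis.

## Appendix A. Product Targets and Empirical Quantiles

The following result is independent of Theorem 5.5. Its proof is a condensed form of the argument in [8], and we claim no new idea for it.

Let $F_{\nu_i}$ and $F_{\mu_i}$ be the marginal distribution functions, and let $\hat F_i$ be the empirical version of $F_{\mu_i}$. For $u\in[0,1]$ put $\hat F_i^{-1}(u):=\inf\{y\in[0,1]:\hat F_i(y)\ge u\}$.

**Theorem A.1 (Diagonal regime; [8, Theorem 6.6]).** *Assume (A1)–(A3) with $k\ge1$, and let $\mu$ be a product measure. Set $\hat\Phi_n(x):=\big(\hat F_i^{-1}(F_{\nu_i}(x_i))\big)_{i=1}^d$. For $Q\in C^k_{\rm mix}(D)$, $n\ge1$, $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
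$$
\varepsilon^{\rm tot}_{n,m}(Q)\le C\|Q\|_{C^k_{\rm mix}}\Big(m^{-k}(\log m)^{(d-1)(k+1)}+(\log m)^{d-1}\sqrt{\log(2d/\delta)/n}\Big).
$$

*Proof.* The map $T(x):=\big(F_{\mu_i}^{-1}(F_{\nu_i}(x_i))\big)_i$ pushes $\nu$ to $\mu$. The marginal densities are at least $\kappa$ and have $C^k$-norm at most $M$, so $\|T_i\|_{C^k}\le C$. Since $T_i$ and $f_{\nu_i}$ depend on $x_i$ alone, the chain and product rules give $\|(Q\circ T)f_\nu\|_{C^k_{\rm mix}}\le C\|Q\|_{C^k_{\rm mix}}$. By Lemma 3.1, the first term bounds the error of the rule with $T$ in place of $\hat\Phi_n$.

The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\mathbb P(\|\hat F_i-F_{\mu_i}\|_\infty>\tau)\le2e^{-2n\tau^2}$. So with probability at least $1-\delta$, all $d$ deviations are at most $\tau:=\sqrt{\log(2d/\delta)/(2n)}$. For $y=\hat F_i^{-1}(u)$ we have $\hat F_i(y-)\le u\le\hat F_i(y)$, and hence $|F_{\mu_i}(y)-u|\le\tau$. Each coordinate of $\hat\Phi_n-T$ is thus bounded by $\tau/\kappa$. Replacing $T$ by $\hat\Phi_n$ therefore changes the quadrature sum by at most $C\|Q\|_{C^1}\,\tau\sum_j|w_j|$.

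Finally, summing over $j_d$ in (3.1) writes $\mathcal S_\ell$ as a sum of at most $(\ell+1)^{d-1}$ terms of the form $\Delta_{j_1}\otimes\dots\otimes\Delta_{j_{d-1}}\otimes U_i$. Hence $\sum_j|w_j|\le\mathcal K\,2^{d-1}(\ell+1)^{d-1}\le C(\log m)^{d-1}$. ∎
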